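# A Constant-Factor Approximation for Location-Routing with Any Number of Echelons, Nondecreasing Vehicle Capacities, and Uncapacitated Satellites

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-echelon location-routing, goods reach the customers through a sequence of fleets and can change fleet only at designated facilities, which have opening costs. The single truck and trailer routing problem with satellite depots (STTRPSD) is a case with two echelons. We give a deterministic polynomial algorithm whose approximation ratio is an absolute constant, independent of the number of echelons and of the travel cost rates of the fleets. We assume that all fleets use one symmetric metric and that vehicle capacities do not decrease from the customers toward the source. We also assume that fleets and facility throughputs are unlimited and that deliveries to facilities may be split. The guarantee holds against a compact linear relaxation in two-index variables and one flow per customer. The constant is large ($1.5\times10^5$) and has not been optimized. In contrast, the published two-index relaxation of the STTRPSD, with all of its valid inequalities, has integrality gap $\Omega(\log n)$ for $n$ customers if the relative cost of pulling the trailer is part of the input.

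*Keywords:* multi-echelon vehicle routing; location-routing; truck and trailer routing problem; approximation algorithms; integrality gap

## 1. Introduction

The single truck and trailer routing problem with satellite depots (STTRPSD) couples two routing decisions (Villegas et al. 2010). A truck tows a trailer along a tour of parking places, and from each of them it makes capacitated trips to customers that the trailer cannot reach. The same coupling appears in two-echelon vehicle routing (Perboli, Tadei, and Vigo 2011) and two-echelon location-routing (Contardo, Hemmelmayr, and Crainic 2012); see the survey by Cuda, Guastaroba, and Speranza (2015). Longer chains of vehicles lead to the *multi-echelon location-routing problem* (MELRP) studied here.

Belenguer et al. (2016) solve the STTRPSD by branch-and-cut. Their formulation has two-index variables for each level and links the levels by *connection constraints*. Their root gaps average 4.13% on small instances and 8.63% on large ones. They attribute these gaps to satellites that are used only fractionally, and they ask for further valid inequalities. This raises two questions. Is there a tractable way of linking the levels that keeps the gap bounded? And must each additional level make the guarantee worse?

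Approximation results are known mainly for one echelon. Harks, König, and Matuschke (2013) give a 4.38-approximation for capacitated location-routing, improved to 4.169 by Zhao, Xiao, and Wang (2025). Zhao and Xiao (2026a) obtain a constant ratio with split demands and hard depot capacities that are at least the vehicle capacity. For two echelons, the case in which every trip serves one customer is the tour-connected facility location problem of Eisenbrand et al. (2010).

For many levels, two special structures have been treated. In the first, transport costs are linear, so vehicle sharing plays no role (Aardal, Chudak, and Shmoys 1999; Guha, Meyerson, and Munagala 2000). In the second, there are $K$ vehicle or cable types, but goods can change type anywhere and for free. This is buy-at-bulk facility location. Its ratio stood at $O(K)$ (Ravi and Sinha 2002; Friggstad et al. 2019) until Zhao and Xiao (2026b) gave a randomized constant-factor algorithm. We have found no guarantee for the model that combines capacitated vehicles with compulsory transfers at restricted, costly sites on every level.

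In this paper we give a constant-factor algorithm for that model (Theorem 1). It requires a common metric, vehicle capacities that are nondecreasing toward the source, unlimited fleets, uncapacitated facilities, and split deliveries between facilities. The number of echelons, the candidate sites, the opening costs, and the positive cost rates are arbitrary. The same constant bounds the gap of a compact relaxation, which answers both questions. We also show that the connection constraints do not give a bounded gap when the cost of towing is unrestricted (Proposition 2).

The main difficulty is to avoid paying for the same part of the fractional solution once per echelon or once per distance scale. Whenever our algorithm must extend its network by a distance $r$, it spends a further $O(r)$ on nearby customers. If this budget suffices, later extensions in the area can be charged to other echelons. If it does not, the area contains enough geometric structure to pay for the extension.

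Several tools come from earlier work. We use filtering (Shmoys, Tardos, and Aardal 1997), one sampled path per cluster (Aardal, Chudak, and Shmoys 1999), a relaxation in the style of Talwar (2002), and moats (Goemans and Williamson 1995). Grouping levels by their total variable cost follows Goel and Post (2012), and our shortcuts are a directed variant of those of Khuller, Raghavachari, and Young (1995). Spending a proportional extra budget is an idea from online problems with deadlines (Buchbinder et al. 2017; Azar and Touitou 2020).

Section 2 defines the problem and the relaxation and states the main theorems. Section 3 examines the connection constraints. Section 4 describes the algorithm, §5 analyzes it, and §6 concludes. The longer proofs are in the appendix.

## 2. Linear Programming Model

Let $V$ be a node set with symmetric distances $c\ge0$ that satisfy the triangle inequality. Each of the $n$ customers $j\in V_c\subseteq V$ has a demand $q_j>0$. The echelons are numbered $1,\dots,L$, starting from the customers. Echelon $l$ has a nonempty set $F_l\subseteq V$ of facilities with opening costs $f_i^l\ge0$. Its vehicles have capacity $Q_l$ and cost $w_l>0$ per unit of distance. We write $u_l=w_l/Q_l$ and assume throughout that

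$$\max_j q_j\le Q_1\le Q_2\le\dots\le Q_L. \tag{1}$$

A route of echelon $l$ is a closed walk from an open facility of $F_l$ that delivers at most $Q_l$ units. Each customer is served by one route of echelon 1. For $l\ge2$, the routes of echelon $l$ bring to each facility of $F_{l-1}$ the amount that leaves it, possibly in several deliveries. The number of routes and the throughput of a facility are not limited. The MELRP asks for a solution of minimum opening and travel cost.

The STTRPSD is the case $L=2$, with zero opening costs, $F_1$ the satellites, $F_2$ the main depot, and $Q_2$ at least the total demand. The routes of echelon 2 can then be merged into one trip at no extra cost.

The *layered network* has nodes $(v,l)$ for $v\in V$ and $1\le l\le L+1$. Each layer $l\le L$ is a complete undirected graph, whose edge $(e,l)$ has *fixed cost* $w_lc_e$ and *unit cost* $u_lc_e$. Each $i\in F_l$ gives an arc from $(i,l)$ to $(i,l+1)$, with fixed cost $f_i^l$ and unit cost zero. We count this arc as part of layer $l$. A *supply path* of customer $j$ runs from $(j,1)$ to layer $L+1$; it traces the goods of $j$ backward.

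Let $x_e^l$ count the traversals of edge $e$ in echelon $l$, and let $z_i^l$ indicate that facility $i\in F_l$ is open. Let $\varphi^j(e,l)$ denote the flow of customer $j$ on $(e,l)$, summed over both directions. The relaxation, in nonnegative variables, is

$$\min\ \sum_{l,e}w_lc_ex_e^l+\sum_{l,i}f_i^lz_i^l \tag{2}$$

subject to

$$\varphi^j\text{ is a unit flow from }(j,1)\text{ to layer }L+1,\qquad\forall j, \tag{3}$$

$$2\varphi^j(e,l)\le x_e^l,\qquad \varphi^j(i,l)\le z_i^l,\qquad\forall j,e,i,l, \tag{4}$$

$$2\sum_jq_j\varphi^j(e,l)\le Q_lx_e^l,\qquad\forall e,l. \tag{5}$$

**Proposition 1.** *The vector $(x,z)$ of every MELRP solution can be completed by flows that satisfy (3)–(5).*

*Proof.* Start at customer $j$ and follow its route to the base facility, in a direction chosen by a fair coin. There, choose one of the deliveries to that facility with probability proportional to its size, and repeat on the route that made it. Let $\varphi^j$ be the expected flow of this random walk.

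Given that a route is chosen, each of its edge traversals is used with probability $1/2$. Only open facilities are used, so (4) holds. The sum over $j$ of $q_j$ times the probability of choosing a given route equals the load of that route, which gives (5). □

The model has polynomial size. Its projection onto $(x,z)$ can therefore be separated in polynomial time by linear programming duality.

**Theorem 1.** *For the MELRP defined above, under assumption (1) and with $L$ part of the input, a deterministic polynomial algorithm finds a solution that costs at most $1.5\times10^5$ times the optimal value of (2)–(5).*

In particular, adding (3)–(5) to the formulation of Belenguer et al. (2016) bounds its gap by a constant for all cost rates $w_1,w_2>0$. Theorem 1 follows from a rounding result for the layered network.

**Theorem 2.** *Assume (1). For each customer $j$, let $P_j$ be a random simple supply path with an explicitly listed distribution. Suppose that each $P_j$ uses edge $(e,l)$ with probability at most $\xi_e^l$ and facility arc $(i,l)$ with probability at most $z_i^l$. Put*

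$$A=\sum_{l,e}w_lc_e\xi_e^l,\qquad\Phi=\sum_{l,i}f_i^lz_i^l,\qquad U=\sum_jq_j\,\mathbb E[\text{unit cost of }P_j].$$

*Then one can compute, deterministically and in polynomial time, one supply path per customer such that:*

- *the union of the paths has fixed cost at most $67{,}000A+18\Phi$;*
- *their demand-weighted unit cost is at most $38{,}400U$.*

## 3. Strength of the Connection Constraints

In this section we use the notation of Belenguer et al. (2016). The vector $x$ describes the trips of the truck, $y$ the trip of the trailer, and $z$ the satellites used. The truck has capacity $Q_v$, and $k(S)=\lceil\sum_{j\in S}q_j/Q_v\rceil$. For a set $S_c$ of customers and a set $S_d$ of satellites, the connection constraint is

$$X(S_c,S_d)+k(S_c)\,y(\delta(S_d))\ge2k(S_c), \tag{6}$$

where $X(S_c,S_d)$ is the $x$-value of the edges from $S_c$ to nodes outside $S_c\cup S_d$.

Constraint (6) examines one cut at a time, whereas (3)–(5) require actual flows. The two conditions differ on expanders, as in the flow–cut gap of Leighton and Rao (1999).

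**Proposition 2.** *Let travel with the trailer cost $w$ times as much as travel without it, where $w$ is part of the input. The linear relaxation of Belenguer et al. (2016), with all of their valid inequalities and optimality cuts, has integrality gap $\Omega(\log n)$. This remains true after adding every valid inequality in $x$ alone and every valid inequality in $(y,z)$ alone.*

The proof, given in the appendix, uses a growing $w$. It does not apply to the case $w=1$ solved by those authors.

## 4. Rounding Algorithm

This section describes the algorithm of Theorem 2. Powers of two may have negative exponents.

### 4.1. Epochs, Blocks, and Phases

Let $\bar u_l=\min\{u_1,\dots,u_l\}$ and $\bar u_{L+1}=0$. From now on, the *length* of edge $(e,l)$ is $(u_l/\bar u_l)c_e\ge c_e$, and facility arcs have length zero. Per unit of length, an edge of layer $l$ then has unit cost $\bar u_l$ and fixed cost $p_l=\bar u_lQ_l$.

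Let $T(l)=\sum_jq_j\mathbb E[\text{length of }P_j\text{ in layers }1,\dots,l]$. Summation by parts gives

$$U=\sum_l(\bar u_l-\bar u_{l+1})T(l). \tag{7}$$

**Epochs.** Call $l$ a *breakpoint* if $\bar u_l>\bar u_{l+1}$; layer $L$ is one. Classify the breakpoints by the interval $(10^{i-1},10^i]$ that contains $T(l)$, with a separate class for $T(l)=0$. Cut the sequence of layers after the last breakpoint of each class, and call the pieces *epochs*. Let $T_k$ be the value $10^i$, or $0$, of the $k$th epoch. Then

$$T_{k-1}\le T_k/10,\qquad T(l)\le T_k\le10\,T(l)\quad\text{for every breakpoint }l\text{ of epoch }k. \tag{8}$$

**Blocks.** A layer $l$ is a *working layer* if $p_l$ is smaller than $p_{l'}$ for every earlier layer $l'$ of its epoch. In particular, the first layer of each epoch is a working layer.

In a working layer, lengths equal distances. Indeed, if $u_l>\bar u_l$, then $\bar u_l=\bar u_{l-1}$. Hence $l$ does not start an epoch, and $p_l\ge p_{l-1}$ by (1), so $l$ is not a working layer.

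Let $l_1<\dots<l_m$ be the working layers, and let $l_{m+1}=L+1$. *Block* $b$ consists of the layers $l_b,\dots,l_{b+1}-1$, and its *price* is $\pi_b=p_{l_b}$. Every edge of block $b$ has fixed cost at least $\pi_b$ per unit of length. Within an epoch, the prices of the blocks decrease.

**Phases.** The *rank* of block $b$ is $\lfloor\log_2\pi_b\rfloor$. The *phase* of $b$ is the maximal interval of blocks that contains $b$ and in which every rank is at least that of $b$. We also assign this rank to the phase. Phases of equal rank are equal or disjoint.

Let $a(b)$ be the first block of the phase of $b$. Let $d(b)\le b$ be the smallest index such that all of the blocks $d(b),\dots,b-1$ have larger rank than $b$. Then $a(b)\le d(b)\le b$.

### 4.2. Radii

Let $\Gamma$ be the metric space obtained by joining the ends of each edge $e$ with a segment of length $c_e$. Its distance extends $c$, and we denote it by $c$ as well. Closed balls in $\Gamma$ are written $B(j,r)$. Supply paths project onto $\Gamma$, and the projection does not increase length.

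Let $\mu_b$ be the measure on $\Gamma$ whose density on segment $e$ is the sum of $(u_l/\bar u_l)\xi_e^l$ over the layers of block $b$. The expected length that any $P_j$ spends over a set $Z\subseteq\Gamma$ during block $b$ is at most $\mu_b(Z)$. Moreover,

$$\sum_b\pi_b\,\mu_b(\Gamma)\le A. \tag{9}$$

For $1\le b\le m+1$, let $\operatorname{len}_j(b)$ be the length of $P_j$ in the blocks before $b$. Among zero and the powers of two, define:

- $\rho_j(b)$, the least value with $\Pr[\operatorname{len}_j(b)\le\rho_j(b)]\ge1/3$;
- $R_j(b)$, the least value with $R_j(b)\ge6\,\mathbb E[\operatorname{len}_j(b)]$.

Both are nondecreasing in $b$ and vanish at $b=1$. Also, $\rho_j(b)\le R_j(b)\le12\,\mathbb E[\operatorname{len}_j(b)]$, where the first inequality follows from Markov's inequality.

**Lemma 1.** *Let $s$ be a power of two with $R_j(a)<s\le\rho_j(g)$. With probability at least $1/3$, the piece of $P_j$ between arc lengths $R_j(a)/2$ and $s/2$ exists and lies in the blocks $a,\dots,g-1$. This piece has length at least $s/4$.*

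*Proof.* Markov's inequality gives $\Pr[\operatorname{len}_j(a)>R_j(a)/2]\le1/3$. The minimality of $\rho_j(g)$ gives $\Pr[\operatorname{len}_j(g)\le s/2]<1/3$. Finally, $R_j(a)\le s/2$. □

For $b\le m$ we use two further radii,

$$\lambda_j(b)=\max\{\rho_j(b),R_j(a(b))\},\qquad\theta_j(b)=\max\{\rho_j(b),R_j(d(b))\},$$

and we put $\lambda_j(m+1)=\theta_j(m+1)=\rho_j(m+1)$. Thus $\lambda_j(b)\le\theta_j(b)\le R_j(b)$.

The network will be built from block $m$ down to block 1. Informally, $\theta_j(b)$ says how close it must come to $j$ in block $b$. The radius $\lambda_j(b)$ says how close it is worth coming in advance.

### 4.3. Stations and Services

A *station* $(v,\lambda)$ consists of a customer $v$ and a radius $\lambda$. The algorithm maintains a set of *live* stations and the 1-Lipschitz function

$$D(p)=\min\{c(p,v)+2\lambda:(v,\lambda)\text{ is live}\},\qquad p\in\Gamma.$$

Initially there are no stations and $D=\infty$.

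A station $(v',\lambda')$ is opened only if $D(v')>40\lambda'$. When it is opened, every live station $(v,\lambda)$ with $c(v,v')\le\lambda+\lambda'$ is retired. For such a station, $40\lambda'<D(v')\le3\lambda+\lambda'$, and therefore $c(v,v')+2\lambda'\le2\lambda$. It follows that **$D$ never increases**, and that **the balls $B(v,\lambda)$ of the live stations are pairwise disjoint**.

The steps are executed in the order $m+1,m,\dots,1$.

**Step $m+1$.** While some customer has $D(j)>40\lambda_j(m+1)$, open $(j,\lambda_j(m+1))$.

**Step $b\le m$.** While some customer has $D(j)>40\theta_j(b)$, perform the following *service* with *center* $j$.

1. Let the *scale* $r$ be the power of two with $20r<D(j)\le40r$, and set $Y=\varnothing$.
2. Call a customer $v$ *eligible* if $c(j,v)\le r$ and, currently, $D(v)>40\lambda_v(b)$.
3. While an eligible customer exists and $\operatorname{mst}(Y)<128r$, choose an eligible $v$ with the smallest $\lambda_v(b)$, open $(v,\lambda_v(b))$, and add $v$ to $Y$.

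Here $\operatorname{mst}(Y)$ is the length of a minimum spanning tree of $Y$, with $\operatorname{mst}(\varnothing)=0$. The service is *truncated* if it ends with $\operatorname{mst}(Y)\ge128r$, and *complete* otherwise.

The center is eligible at the start, so every service opens a station. No customer receives two stations in one step. Hence each step has at most $n$ services, and when step $b$ ends,

$$D(j)\le40\theta_j(b)\le40R_j(b)\qquad\forall j\in V_c. \tag{10}$$

**Lemma 2.** *Consider a service of step $b$ with center $j$, scale $r$, and set $Y$. Write $\lambda_v=\lambda_v(b)$.*

(i) *We have $\theta_j(b)\le r/2$, the first station has radius at most $r/2$, and $D(j)\le2r$ after the service.*

(ii) *Distinct $v,v'\in Y$ satisfy $c(v,v')>38\max\{\lambda_v,\lambda_{v'}\}$, and $\operatorname{mst}(Y)\le130r$.*

(iii) *If a later service has center $j'$ and scale $r'$ with $c(j,j')\le2r+3r'$, then $r'\le r/8$.*

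*Proof.* (i) We have $\theta_j(b)<r$, and $\theta_j(b)$ is zero or a power of two. The first station has radius at most $\lambda_j\le\theta_j(b)$, and its customer is within $r$ of $j$.

(ii) The eligible set only shrinks, so stations are opened in nondecreasing order of radius. If $v$ precedes $v'$, then $40\lambda_{v'}<D(v')\le c(v,v')+2\lambda_{v'}$. The last customer added increases $\operatorname{mst}(Y)$ by at most $2r$.

(iii) By (i), $20r'<D(j')\le c(j,j')+2r\le4r+3r'$. Thus $r'<r/4$, and both scales are powers of two. □

### 4.4. Rides and Links

The *top stations* of an epoch are those that are live just before the step of its highest block.

Consider a station $S=(v,\lambda)$ opened in step $b$. Since $\lambda\ge\rho_v(b)$, the event $\operatorname{len}_v(b)\le\lambda$ has probability at least $1/3$. We assign to $S$ one outcome of $P_v$ in this event, stopped when it first enters layer $l_b$. This path has length at most $\lambda$, so it stays over $B(v,\lambda)$.

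For $\beta\le b$, the *port* $(S,\beta)$ is the first node of the path in layer $l_\beta$. Ports of different stations are treated as distinct objects, even if they coincide. We buy two kinds of arcs between ports.

**Rides.** The *ride* of $S$ in block $\beta$ is the part of its path from $(S,\beta)$ to $(S,\beta+1)$. We buy it if $S$ is live just before step $\beta$, or if $S$ is a top station of the epoch of $\beta$. Which rides are bought does not depend on the paths assigned. We can therefore assign to each $S$ the outcome that minimizes the fixed cost of its bought rides.

**Links.** For each service of step $b$, orient a minimum spanning tree of $Y$ toward the first station. For each tree edge, buy the edge of layer $l_b$ between the two corresponding ports. Also join the port of the first station to the port, in layer $l_b$, of a live station that attained $D(j)$ when the service began.

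The rides and links form a directed forest, which we call the *port forest*. Each of its ports has one outgoing arc, except for those in layer $L+1$.

### 4.5. Shortcuts

Paths in the port forest may be too long, and we repair them one epoch at a time. Consider an epoch with blocks $b_1,\dots,b_2$, and let $D^*$ be the function $D$ just before step $b_2$.

The *entries* of the epoch are the ports $(S,b_1)$ of the stations that are live after step $b_1$. Its *exits* are the ports $(S,b_2+1)$ of its top stations. The forest leads each entry to an exit, and the exits are the entries of the next epoch.

For an entry $o$, put $h(o)=D^*(o)$. Suppose that the forest path from $o$ to its exit is longer than $h(o)$. Call the initial piece of length $h(o)$ the *stem* of $o$, and call the last port on the stem its *tip*.

Scan the stems in nondecreasing order of $h$, and select a stem if it shares no port with those already selected. If a selected stem has its tip in layer $l_\beta$, buy the edge from the tip to $(S,\beta)$, where $S$ is a top station that attains $D^*$ at the tip. This edge is a *shortcut*.

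## 5. Worst-Case Analysis

### 5.1. Total Scale of the Services

Fix a phase $J=\{a,\dots,g-1\}$ and let $\mu_J=\sum_{b\in J}\mu_b$. The *services of $J$* are those of the steps $b$ whose phase is $J$. Let $D_0$ be the function $D$ after step $g$.

If $g\le m$, block $g$ has smaller rank than every block of $J$, so $d(g)\le a$. Therefore (10) gives, also in the case $g=m+1$,

$$D_0(v)\le40\max\{\rho_v(g),R_v(a)\}\qquad\forall v\in V_c. \tag{11}$$

The next two propositions are the core of the analysis. They are proved in the appendix.

**Proposition 3.** *The scales of the complete services of $J$ sum to at most $24\mu_J(\Gamma)$.*

**Proposition 4.** *The scales of the truncated services of $J$ sum to at most $7\mu_J(\Gamma)$.*

### 5.2. Fixed Cost

**Lemma 3.** *The arcs of the port forest have total fixed cost at most $22{,}326A+6\Phi$.*

*Proof.* We begin with the rides. Suppose that the path of each station were drawn from its conditional distribution. It would use an edge or facility arc with probability at most three times the corresponding $\xi$ or $z$, and only if that edge or arc lies over the ball of the station. The rides of a given block belong to two families of stations, and the balls within each family are disjoint. The expected fixed cost of all rides would thus be at most $6(A+\Phi)$. The cheapest outcomes cost no more.

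Now consider the links of a service. Every port is within the radius of its station from the customer of that station. By Lemma 2(ii), the tree links have total length at most $(40/38)\cdot130r<137r$. By Lemma 2(i), the remaining link has length at most $1.5r+40r$. The total is less than $180r$.

By Propositions 3 and 4, the links of a phase $J$ of rank $k$ therefore cost at most $2^{k+1}\cdot180\cdot31\,\mu_J(\Gamma)$. A block $b$ lies in at most one phase of each rank $k\le\log_2\pi_b$, and in none of larger rank. The factors $2^{k+1}$ of these phases sum to at most $4\pi_b$. By (9), all links together cost at most $4\cdot180\cdot31\,A=22{,}320A$. □

**Lemma 4.** *The shortcuts cost at most twice as much as the port forest. With the shortcuts, every entry $o$ has a path of length at most $4h(o)$ to an exit of its epoch.*

*Proof.* Consider a selected stem of an entry $o$, with its tip in layer $l_\beta$. The value of $D^*$ at the tip is at most $2h(o)$. If $S=(v,\lambda)$ attains this value, the shortcut has length at most $c(\text{tip},v)+\lambda$, and the subsequent rides of $S$ have length at most $\lambda$. Hence the tip has a path of length at most $2h(o)$ to an exit, and the shortcut costs at most $2\pi_\beta h(o)$.

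The stem lies in blocks of the same epoch with index at most $\beta$, whose prices are at least $\pi_\beta$. Its arcs therefore cost at least $\pi_\beta h(o)$. Selected stems use different arcs, which proves the first claim.

For the second claim, an entry without a stem needs no shortcut. Any other entry $o'$ has a stem that shares a port with a selected stem, of an entry $o$ with $h(o)\le h(o')$. From $o'$, go to that port, then to the tip of $o$, and then to an exit. The length is at most $h(o')+h(o)+2h(o)\le4h(o')$. □

### 5.3. Proof of Theorem 2

By Lemmas 3 and 4, the total fixed cost is at most $3(22{,}326A+6\Phi)\le67{,}000A+18\Phi$.

After step 1, (10) gives $D(j)=0$ for every customer $j$. Thus $(j,1)$ is at distance zero from an entry of the first epoch. Join it to that entry at no cost, and concatenate the paths of Lemma 4 over all epochs. Let $\ell_k(j)$ be the length of the result in epochs $1,\dots,k$, with $\ell_0(j)=0$.

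Let $b_2$ be the highest block of epoch $k$. The entry $o$ that $j$ uses in this epoch is within distance $\ell_{k-1}(j)$ of $j$. By (10),

$$h(o)\le\ell_{k-1}(j)+40R_j(b_2+1)\le\ell_{k-1}(j)+480\,\mathbb E[\operatorname{len}_j(b_2+1)].$$

Put $\Lambda_k=\sum_jq_j\ell_k(j)$. Lemma 4 gives $\Lambda_k\le5\Lambda_{k-1}+1{,}920\,T_k$. By (8) and induction, $\Lambda_k\le3{,}840\,T_k$.

For every breakpoint $l$ of epoch $k$, the demand-weighted length in layers $1,\dots,l$ is therefore at most $\Lambda_k\le38{,}400\,T(l)$. Summing by parts as in (7) bounds the demand-weighted unit cost by $38{,}400U$. All of the constructions in §4 take polynomial time. □

### 5.4. Proof of Theorem 1

Solve (2)–(5), and let $C$ be the travel part of the optimal value. Decompose each flow $\varphi^j$ into polynomially many simple paths, discarding cycles, and put $\xi=x/2$. Then $A=C/2$, and (5) gives $U\le C/2$. Apply Theorem 2.

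In the union of the resulting paths, take a forest of minimum-unit-cost paths from the customers to layer $L+1$. This increases neither the fixed cost nor the demand-weighted unit cost. Open the facilities whose arcs the forest uses.

In layer $l$, each component of the forest is a tree $\mathcal T$ that leads to one open facility $i\in F_l$. Loads $q_v$ enter it at customers if $l=1$, and at facilities of $F_{l-1}$ otherwise. We serve these loads from $i$ by tour partitioning (Haimovich and Rinnooy Kan 1985; Altinkemer and Gavish 1987), as follows.

Divide any load larger than $Q_l$ into pieces of size at most $Q_l$. By (1), customer demands are not divided and there are polynomially many pieces. Double $\mathcal T$ to obtain a tour, and arrange the pieces along a line in tour order. Cut the line at points $Q_l$ apart, with a uniformly random offset.

Each piece that contains a cut receives its own route, and the pieces between consecutive cuts form one route. A cut at $v$ adds at most $4c(i,v)$ to the length. The expected total length is therefore at most

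$$2c(\mathcal T)+\frac4{Q_l}\sum_vq_v\,c(i,v).$$

Only polynomially many offsets give different partitions, so we can take the best one.

Multiplying by $w_l$ and summing, the solution costs at most twice the fixed cost plus four times the demand-weighted unit cost. This is at most

$$134{,}000A+36\Phi+153{,}600U\le143{,}800\,C+36\Phi\le1.5\times10^5\,(C+\Phi).\qquad\square$$

## 6. Conclusions and Future Work

With a common metric, nondecreasing vehicle capacities, unlimited fleets, uncapacitated facilities, and split deliveries between facilities, the approximability of location-routing does not deteriorate with the number of echelons. One flow per customer links the two-index variables of all levels tightly enough to bound the gap. The connection constraints do not achieve this even for two levels, once the cost of towing is unrestricted.

Our constant is far too large to predict computational behavior, and we have not tested (3)–(5) within branch-and-cut. Both a sharper analysis and such a test would be useful. It also remains open whether a ratio independent of $L$ is possible with satellite capacities, with facility-dependent handling costs, or without the ordering of capacities in (1).

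## Appendix. Proofs of Propositions 2–4

**Proof of Proposition 2.** Fix a constant $\Delta$ for which there are arbitrarily large $\Delta$-regular graphs $G$ on $N$ vertices with $|\delta_G(I)|\ge2\min\{|I|,N-|I|\}$ for every vertex set $I$. Their diameter is $O(\log N)$. We use the shortest-path metric of $G$.

At each vertex, place one satellite and a cluster of $M=(2\Delta+1)N$ customers with unit demand. Place the main depot at any vertex. Let $Q_v=4(\Delta+1)M$ and $w=N/\log N$, and let the trailer be large enough. Then $n=\Theta(N^2)$.

A solution that visits more than $\sqrt N$ satellites pays at least $w(\sqrt N-1)$. In any other solution, half of the clusters are at distance $\Omega(\log N)$ from every visited satellite. A trip is at least $2/Q_v$ times as long as the sum of the distances from its customers to its satellite. In both cases the cost is $\Omega(N\log N)$.

To define $x$, start one trip at every satellite. The trip serves $2\Delta+1$ groups of $N$ customers, alternating between its own vertex and each of the $\Delta$ neighbors in turn. Average this solution over all permutations of the customers within each cluster. Then:

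- a satellite has $x$-value $2/M$ to each customer of its cluster;
- adjacent clusters are joined by a total value of 4, spread uniformly;
- two customers of the same cluster are joined by $2(1-1/N)/(M-1)$, so any nontrivial split of a cluster cuts at least $2(1-1/N)$.

Let $(y,z)$ be the average of the $N$ round trips from the main depot to a single satellite. Thus $z_i=1/N$ and $y(\delta(S_d))=2|S_d|/N$. The total cost is $O(N)$.

Each of $x$ and $(y,z)$ is an average of parts of feasible solutions, so every valid inequality in only one of them holds. It remains to check the inequalities that link the two levels.

*Connection constraints.* Write $X=X(S_c,S_d)$. We need $X\ge2k(S_c)(1-|S_d|/N)$.

Suppose first that $k(S_c)=1$. If $S_d=\varnothing$, this is a capacity constraint. Otherwise, $S_c$ either splits a cluster or separates two adjacent clusters, and $X\ge2(1-1/N)$ suffices.

Now suppose that $k(S_c)\ge2$. Let $I$ be the set of vertices whose whole cluster is in $S_c$ and whose satellite is in $S_d$. Let $I'$ be the set of the other vertices whose cluster meets $S_c$. Each vertex of $I'$ contributes at least 1 to $X$, and each edge of $G$ from $I$ to a vertex outside $I\cup I'$ contributes 4. Hence $|I'|\le X$ and $|\delta_G(I)|\le\Delta X$. Since $k(S_c)\le2|S_c|/Q_v$,

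$$2k(S_c)\Big(1-\frac{|S_d|}N\Big)\le\frac{|I|(1-|I|/N)+|I'|}{\Delta+1}\le\frac{|\delta_G(I)|+|I'|}{\Delta+1}\le X.$$

*Other linking constraints.* Clearly $x(\delta(i))\ge2z_i$. Since $x_{ij}\le z_i$, the constraints $x_{ij}\le2z_i$ and the satellite depot cuts $\sum_{j\in S}x_{ij}\le(|S|+1)z_i$ also hold.

By the degree equations, the depot-degree constraints read

$$x(\delta(S))\ge2+2\sum_{j\in S}x_{ij}-4z_i,\qquad0<|S|\le Q_v.$$

If $S$ contains at most a fraction $1/N$ of cluster $i$, the right-hand side is at most 2, and the constraint holds. Otherwise, the right-hand side is at most 6, and we show that $x(\delta(S))\ge6$ for large $N$.

If $S$ contains a fraction between $1/N$ and $1-1/N$ of some cluster, the cut inside that cluster is at least $2(1-1/N)^2(2\Delta+1)$. If it does not, every cluster is nearly full or nearly empty, and both kinds occur. At least two edges of $G$ join the two kinds, and they contribute at least $8(1-1/N)^2$. □

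**Proof of Proposition 3.** Consider a complete service $\sigma$ of $J$, with step $b$, center $j$, and scale $r$. When it begins, $D_0(j)\ge D(j)>40\theta_j(b)\ge40R_j(a)$. By (11), $20r<40\rho_j(g)$, and so $r\le\rho_j(g)$.

Let $g_\sigma$ be the least index with $\rho_j(g_\sigma)\ge r$. Since $\rho_j(b)\le\theta_j(b)<r$, we have $b<g_\sigma\le g$. Also $R_j(d(b))<r$. Lemma 1 gives

$$\sum_{\beta=d(b)}^{g_\sigma-1}\mu_\beta\big(B(j,r/2)\big)\ge\frac r{12}. \tag{12}$$

We say that $\sigma$ *charges* the pairs $(p,\beta)$ with $p\in B(j,r/2)$ and $d(b)\le\beta<g_\sigma$. All of these blocks lie in $J$. By (12), it suffices to show that no pair is charged three times.

Let $\sigma'$ be a later complete service of $J$, with step $b'$, center $j'$, and scale $r'$. Suppose that $B(j',r'/2)$ meets $B(j,r/2)$. Lemma 2(iii) gives $r'\le r/8$, so $c(j,j')\le r$.

Because $\sigma$ is complete, $j'$ was not eligible when $\sigma$ ended. Hence $20r'<40\lambda_{j'}(b)$, which implies $\lambda_{j'}(b)\ge r'$. On the other hand, $R_{j'}(a)\le\theta_{j'}(b')<r'$. The maximum that defines $\lambda_{j'}(b)$ is therefore attained by $\rho_{j'}(b)$, so $\rho_{j'}(b)\ge r'$. We conclude that

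$$b'<g_{\sigma'}\le b.$$

Suppose now that the balls of three services $\sigma,\sigma',\sigma''$, in chronological order, have a common point. Then $g_{\sigma''}\le b'<b$. The blocks $b'$ and $b$ have the same rank, so $b'<d(b)$. Thus $\sigma$ and $\sigma''$ charge disjoint sets of blocks. □

**Proof of Proposition 4.** In this proof, "service" means a truncated service of $J$. Write $\mu=\mu_J$, and let $\Sigma$ be the sum of the scales of these services.

For a service $\sigma$ with center $j$, scale $r$, and set $Y$, put $B_\sigma=B(j,2r)$. Let $\lambda_v$ be the radius of the station that it opens at $v\in Y$. Since $D_0(j)>20r$, we have $D_0\ge19r$ on $Y$ and $D_0\ge18r$ on $B_\sigma$.

*1. Moats.* For each power of two $t\le r$, join the points of $Y$ that are at distance at most $t$, and consider the pairs $(K,t)$ in which $K$ is a connected component. If $\nu(t)$ is the number of components at threshold $t$, then $\operatorname{mst}(Y)=\int_0^{2r}(\nu(t)-1)\,dt$. Since $\nu$ is nonincreasing, the sum of $t$ over all pairs is at least $\operatorname{mst}(Y)$.

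Discard a pair if some $v\in K$ has $\lambda_v>t/8$. In that case $K=\{v\}$ by Lemma 2(ii), so the discarded pairs contribute at most $8\sum_{v\in Y}\lambda_v$. Root the spanning tree at the first station, and compare every other radius with the edge to its parent. Lemma 2 gives $\sum_v\lambda_v\le r/2+\operatorname{mst}(Y)/38$.

Since $\operatorname{mst}(Y)\ge128r$, the discarded pairs contribute at most $\operatorname{mst}(Y)/4$. The remaining pairs of all services therefore satisfy

$$\sum_{(K,t)}t\ge96\,\Sigma. \tag{13}$$

For a remaining pair, define its *neighborhood* and its *moat* by

$$W(K,t)=\{p:c(p,K)\le t/4\},\qquad M(K,t)=\{p:t/8<c(p,K)\le t/4\}.$$

Both lie in $B_\sigma$. Two neighborhoods of one service with the same $t$ are more than $t/2$ apart, and $c(p,K)=c(p,Y)$ on $W(K,t)$. Hence the moats of one service are pairwise disjoint.

*2. Two kinds of pairs.* For each remaining pair, choose $v\in K$, and let $s$ be the power of two with $20s<D_0(v)\le40s$. The station at $v$ was opened, so $D_0(v)>40\lambda_v\ge40R_v(a)$. Together with (11), this gives $R_v(a)<s\le\rho_v(g)$.

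By Lemma 1, with probability at least $1/3$, the path $P_v$ has a piece in the blocks of $J$ that has length at least $s/4$ and starts within $R_v(a)/2\le t/16$ of $K$.

Call the pair *trapped* if, with probability at least $1/6$, this piece lies in $J$ and stays over $W(K,t)$. Otherwise call the pair *crossed*. For a crossed pair, with probability at least $1/6$, the piece lies in $J$ and crosses the moat.

*3. Trapped pairs.* For a trapped pair, $\mu(W(K,t))\ge s/24\ge D_0(v)/960$. On $W(K,t)$ we have $D_0\le D_0(v)+3r\le(22/19)D_0(v)$. It follows that

$$t\le1{,}112\int_{W(K,t)}\frac{t}{D_0(p)}\,d\mu(p).$$

Fix a point $p$. Within one service, $p$ lies in at most one neighborhood for each $t$, and these values of $t$ sum to at most $2r$. By Lemma 2(iii), the services with $p\in B_\sigma$ have distinct scales, and each of these scales is at most $D_0(p)/18$. The sum of $t$ over all neighborhoods that contain $p$ is thus at most $2D_0(p)/9$. Integrating gives

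$$\sum_{\text{trapped}}t\le248\,\mu(\Gamma). \tag{14}$$

*4. Disjoint regions.* Moats of different services may overlap. To separate them, process the services from last to first and give each a *hull*. The hull $H_\sigma$ is the union of $B_\sigma$ and all hulls that meet $B_\sigma$ and have not yet been absorbed. Those hulls are now absorbed, and their services are the *children* of $\sigma$. Each service is a child of at most one service.

By induction, $H_\sigma\subseteq B(j,3r)$. Indeed, the hull of a child lies in $B(j',3r')$ and meets $B(j,2r)$. Lemma 2(iii) then gives $r'\le r/8$, and $2r+6r'\le3r$.

Let $Z_\sigma$ be $B_\sigma$ minus the hulls of its children. When $\sigma$ is processed, the ball of every later service lies in an unabsorbed hull. That hull is either disjoint from $B_\sigma$ or removed from it. The sets $Z_\sigma$ are therefore pairwise disjoint.

*5. Crossed pairs.* Let $\sigma'$ be a child of $\sigma$, with center $j'$ and scale $r'$. Its hull has diameter at most $6r'$. Hence the values of $c(\cdot,Y)$ on $H_{\sigma'}$ lie in an interval $I_{\sigma'}$ of length at most $6r'$.

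Suppose that $H_{\sigma'}$ meets the moat $M(K,t)$. Then $j'$ is within $3r'+t/4$ of a station of radius at most $t/8$ that was opened before $\sigma'$ began. Thus $20r'<3r'+t/2$, and so $6r'<t/2$. It follows that $H_{\sigma'}$ meets at most one moat of $\sigma$ for each $t$.

A path that crosses $M(K,t)$ attains every value of $c(\cdot,Y)$ in $(t/8,t/4]$ at some point of the moat. This function is 1-Lipschitz. The length of the path over $M(K,t)\cap Z_\sigma$ is therefore at least

$$\frac t8-\sum_{\sigma'}\big|I_{\sigma'}\cap(t/8,t/4]\big|,$$

where the sum is over the children whose hulls meet this moat. For a crossed pair, $6\mu(M(K,t)\cap Z_\sigma)$ is at least the same quantity.

Now sum over the crossed pairs of $\sigma$. The intervals $(t/8,t/4]$ are disjoint for different $t$, so each child subtracts at most $6r'$ in total. Summing over all services and using the disjointness of the sets $Z_\sigma$, we obtain

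$$\sum_{\text{crossed}}t\le48\,\mu(\Gamma)+48\,\Sigma. \tag{15}$$

Inequalities (13)–(15) give $96\Sigma\le296\mu(\Gamma)+48\Sigma$. Hence $\Sigma\le7\mu(\Gamma)$. □
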